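# Chaining in finite systems: Sharp distribution-free bounds with partial expectations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ plants of unit capacity and $m$ products whose demands are independent, have mean one and lie in $[0,\theta]$. Given bounds on the partial expectations, we determine the exact worst-case expected sales of the $k$-chain for every $\theta>1$ and $2\le k\le m$. The finite-system bound of Bidkhori, Simchi-Levi and Wei is the case $k=2$, $\theta\ge2$. In the same model, we prove that the $k$-chain secures a fraction $\rho(\theta,k)$ of the expected benefit of full flexibility, even when the demands are not identically distributed. This fraction is the best one valid for all $m$, and it equals $1-1/k$ when $\theta=2$. For i.i.d. demand with mean equal to capacity, we show that no finite $k$-chain performs worse, relative to full flexibility, than its large-system limit. We also strengthen the partial-expectation bound for the long chain in unbalanced systems with independent bounded demands.

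*Keywords:* Process flexibility, $k$-chain, distributionally robust analysis, reflected random walk

## 1. Introduction

A manufacturer usually decides which plants can make which products before it knows much about demand. Jordan and Graves [1] found that a long chain, in which each plant makes two products, recovers much of the benefit of full flexibility. To rely on this finding, a firm needs a guarantee that uses little distributional information and holds for the number of plants it actually has.

Bidkhori, Simchi-Levi and Wei [2] gave such a guarantee. Take $m$ unit plants and $m$ independent demands $D_j\in[0,\theta]$ with mean one and $\mathbb E[(D_j-1)^+]\le\gamma\le(\theta-1)/\theta$. Their main theorem says that, if $\theta\ge2$, the expected sales of the long chain are at least

$$m\Big(1-\gamma+\frac{\gamma}{\theta}\Big[1-\Big(1-\frac{\theta\gamma}{\theta-1}\Big)^{m-1}\Big]\Big),\tag{1}$$

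and that this is tight. They deduce that, for i.i.d. demand and in the limit $m\to\infty$, the long chain obtains at least a fraction $1/\theta$ of the benefit of full flexibility. They carry this fraction over to finite systems only on empirical grounds, and they treat $k$-chains only in the limit.

This paper removes these restrictions. The first three results below concern balanced systems with unit capacities and unit mean demands.

- Theorem 1 extends the tight bound (1) to every $k$-chain, every $\theta>1$ and product-dependent $\gamma_j$, at every finite size.
- Theorem 2 proves the fractional guarantee in every finite system, for all $k$ and $\theta>1$, and for independent demands in $[0,\theta]$ that need not be identically distributed. Its constant is the best one that does not depend on $m$.
- Theorem 3 shows that for each i.i.d. demand distribution, bounded or not, the limiting performance relative to full flexibility is a lower bound at every size. It also gives a closed-form mean-variance bound.
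- Theorem 4 strengthens the bound of [2] for unbalanced systems. For $\theta=2$, the coefficient of total expected demand rises from $1-\gamma+\gamma^2$ to $1-\gamma/2$, with an additive loss of at most a quarter of the largest mean demand.

### 1.1. Literature Review

Chou, Chua, Teo and Zheng [3] evaluated asymptotically large chains by random walk methods. Simchi-Levi and Wei [4] obtained an exact formula for the finite long chain, and (1) rests on it. Our Proposition 1 is a pathwise version of that formula for all $k$. The reduction to three-point distributions is due to Ben-Tal and Hochman [5] and was brought to process flexibility in [2].

Wang and Zhang [6] bounded the asymptotic performance of the $k$-chain in closed form using the mean and variance. Their finite-system bounds require semidefinite programming. Chen, Chou and Sun [7] developed moment bounds for the long chain under supply disruptions. That smaller chains perform better relative to full flexibility was observed numerically in [8] and [6]. Theorem 3 proves the comparison with the limit, though not monotonicity in $m$. In a different direction, Li, Niu, Wei and Xu [9] show that random regular graphs are optimally sparse in large systems as the permitted loss tends to zero. Here the chain and the system size are fixed.

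We use several classical tools: Siegmund's duality [10], cyclic shifts in the manner of Spitzer [11], Kingman's device of squaring a stationary recursion [12], and the Harris inequality [13, 14].

## 2. Model and Assumptions

A flexibility structure $\mathscr A$ is a set of plant-product pairs. For a demand vector $\mathbf d\ge0$, the sales $S(\mathbf d,\mathscr A)$ are the largest total flow on these pairs that respects capacities and demands. As the value of a linear program with $\mathbf d$ on the right-hand side, $S$ is concave in $\mathbf d$. Demands are independent throughout.

Until Section 4.4 there are $m$ plants of capacity one and $m$ products with $\mathbb E[D_j]=1$, indexed by $\mathbb Z_m$. Plant $i$ makes product $i$ in the dedicated structure $\mathscr D$, products $i,\dots,i+k-1$ in the $k$-chain $\mathscr C_k$, and every product in the full structure $\mathscr F$. We assume $2\le k\le m$, so that $\mathscr C_2$ is the long chain. When its denominator is positive, the *effectiveness ratio* is

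$$R(\mathscr C_k)=\frac{\mathbb E[S(\mathbf D,\mathscr C_k)]-\mathbb E[S(\mathbf D,\mathscr D)]}{\mathbb E[S(\mathbf D,\mathscr F)]-\mathbb E[S(\mathbf D,\mathscr D)]}.$$

We write $X_j=D_j-1$ and, for $\theta>1$,

$$a=\theta-1,\qquad b=k-1,\qquad p=1/\theta,\qquad q=a/\theta.$$

The variables $\xi,\xi_1,\xi_2,\dots$ are i.i.d., equal to $a$ with probability $p$ and to $-1$ with probability $q$. Thus $\mathbb E[\xi]=0$, $\mathbb E[\xi^+]=q$ and $\mathbb E[\xi^2]=a$. Every mean-zero $X\in[-1,a]$ has $\mathbb E[X^+]\le q$, because $x^+\le q(x+1)$ on that interval.

## 3. Characterizing the Lost Sales

In this section we express lost sales through a reflected walk. For $\mathbf x\in\mathbb R^m$ and $A\subseteq\mathbb Z_m$, let $x(A)=\sum_{j\in A}x_j$ and $s(\mathbf x)=x(\mathbb Z_m)$. Let $c(A)=|\{j\in A:j-1\notin A\}|$. This counts the maximal arcs of $A$, except that $c(\mathbb Z_m)=0$. Define

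$$L_b(\mathbf x)=\max_{A\subseteq\mathbb Z_m}\{x(A)-b\,c(A)\}.$$

This function is convex. Apart from Lemma 1, the section applies to every real $b>0$ and every $m\ge1$.

With $x_j=d_j-1$, the lost sales of $\mathscr D$ and $\mathscr F$ are $\sum_jx_j^+$ and $s(\mathbf x)^+$, respectively.

**Lemma 1.** *For $\mathbf d\ge0$ and $b=k-1$, we have $\sum_jd_j-S(\mathbf d,\mathscr C_k)=L_b(\mathbf x)$.*

*Proof.* By the max-flow min-cut theorem, the left side is $\max_A\{d(A)-|\Gamma(A)|\}$, where $\Gamma(A)$ is the set of plants that can make a product in $A$. Always $|\Gamma(A)|\le|A|+b\,c(A)$, with equality if $A$ has no gap of between $1$ and $b$ products. Filling such a gap leaves $\Gamma(A)$ unchanged and does not decrease $d(A)$. So the maximum is attained at a set for which equality holds. □

For $w\in[0,b]$, put $\varphi_x(w)=\min\{b,(w-x)^+\}$.

**Proposition 1.** *Let $w_j$ be obtained from $0$ by applying the $m-1$ maps $\varphi_{x_{j+1}},\varphi_{x_{j+2}},\dots,\varphi_{x_{j-1}}$ in this order. Then*

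$$L_b(\mathbf x)=\sum_{j\in\mathbb Z_m}(x_j-w_j)^+.$$

*Proof.* The cyclic system $v_{j+1}=\varphi_{x_j}(v_j)$ has a least solution $\mathbf v\in[0,b]^m$, obtained by monotone iteration from zero. Put $l_j=(x_j-v_j)^+$ and $u_j=(v_j-x_j-b)^+$, so that

$$x_j=v_j-v_{j+1}+l_j-u_j.\tag{2}$$

Summing (2) gives $x(I)\le b+l(I)$ for every arc $I$, and $s(\mathbf x)\le\sum_jl_j$. Hence $L_b(\mathbf x)\le\sum_jl_j$.

If all $u_j$ vanish, $A=\mathbb Z_m$ gives equality. Otherwise, delete the indices with $u_j>0$, all of which have $l_j=0$ and $v_{j+1}=b$. In each remaining piece of the cycle that contains a positive $l_j$, take the arc $I$ from the start of the piece to its last index with $l_j>0$. Along $I$ the value of $v$ goes from $b$ to $0$, so $x(I)=b+l(I)$ by (2). The union of these arcs gives equality. Thus $L_b(\mathbf x)=\sum_jl_j$.

It remains to show that $l_j=(x_j-w_j)^+$. The trajectory started from $0$ at index $j+1$ lies below $\mathbf v$, so $w_j\le v_j$. If $x_j\le w_j$, both quantities are zero. If $x_j>w_j$, then $\varphi_{x_j}(w_j)=0$, and this trajectory is itself a cyclic solution. By minimality it equals $\mathbf v$, so $w_j=v_j$. □

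Since $\varphi_0$ is the identity, deleting zero coordinates does not change $L_b$. We give the empty vector the value zero.

Now let $X,X_1,X_2,\dots$ be i.i.d. with mean zero and $\gamma=\mathbb E[X^+]>0$. Define $W_0=0$ and $W_r=\varphi_{X_r}(W_{r-1})$. Take an independent $Y_0$ with density $\mathbb P[X>y]/\gamma$ on $(0,\infty)$, and set

$$Y_i=Y_0+X_1+\dots+X_i,\qquad T=\inf\{i:Y_i\le0\},\qquad H=\sup_{0\le i<T}Y_i.$$

Thus $T$ and $H$ are the length and the height of an excursion above zero.

**Proposition 2.** *We have $T<\infty$ almost surely and, for $\mathbf X=(X_1,\dots,X_m)$,*

$$\mathbb E[(X-W_r)^+]=\gamma\,(1-\mathbb P[T\le r,\,H\le b]),\tag{3}$$

$$\mathbb E[L_b(\mathbf X)]=m\gamma\,(1-\mathbb P[T<m,\,H\le b]),\qquad \mathbb E[s(\mathbf X)^+]=m\gamma\,\mathbb P[T\ge m].\tag{4}$$

*Proof.* The inequality $\varphi_x(w)\ge y$ always holds if $y\le0$, never holds if $y>b$, and is equivalent to $w\ge y+x$ otherwise. Apply this $r$ times and reverse the order of $X_1,\dots,X_r$. For $y>0$ we obtain the duality

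$$\mathbb P[W_r\ge y]=\mathbb P[T\le r,\,H\le b\mid Y_0=y].$$

Since $\mathbb E[(X-W_r)^+]=\int_0^\infty\mathbb P[X>y]\,\mathbb P[W_r<y]\,dy$, (3) follows. Proposition 1 then gives the first identity in (4), and letting $b\to\infty$ gives the second. Finally, $\mathbb E[s(\mathbf X)^+]/m\to0$ by the law of large numbers, so $T$ is finite. □

The limiting loss per product is therefore $\ell=\gamma\,\mathbb P[H>b]$. The $W_r$ increase in distribution to a limit $W$. Taking $W$ independent of $X$, we have $\varphi_X(W)\overset d=W$. Put $V=(X-W)^+$ and $U=(W-X-b)^+$.

**Lemma 2.** *We have $\mathbb E[V]=\mathbb E[U]=\ell$. If $X$ has finite variance $\sigma^2$, then*

$$\sigma^2=2b\ell+\mathbb E[V^2]+\mathbb E[U^2].$$

*Proof.* Letting $r\to\infty$ in (3) gives $\mathbb E[V]=\ell$. With $W'=\varphi_X(W)$ we have $W-X=W'-V+U$, so $\mathbb E[U]=\ell$. Now square this identity, use $W'V=UV=0$ and $W'U=bU$, and take expectations. □

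## 4. Worst-Case Analysis for Chaining Structures

Our bounds are stated through the excursion with $X=\xi$, for which $Y_0$ is uniform on $(0,a)$. For this excursion, define

$$\rho_r=\mathbb P[T\le r,\,H\le b],\qquad \rho=\rho(\theta,k)=\lim_{r\to\infty}\rho_r=\mathbb P[H\le b].$$

By (3), $\rho_r=\mathbb E[\min\{1,W_r/a\}]$. The values of $W_r$ have the form $i-ja$ or $b+i-ja$ with nonnegative integers $i+j\le r$. Hence $\rho_0,\dots,\rho_{m-1}$ can be computed in $O(m^3)$ arithmetic operations for any $\theta$ and $k$. Three cases have closed forms, which we prove in the appendix.

**Proposition 3.**

*(i) Let $k=2$ and $J=\lfloor\theta/(\theta-1)\rfloor$. Then $\rho_r=1-\theta^{-r}$ for $r<J$, and $\rho_r=\rho=1-J(\theta-1)\theta^{-J}$ for $r\ge J$.*

*(ii) If $\theta\ge k$, then $\rho_r=1-(1-1/\theta)^{\min\{r,k-1\}}$.*

*(iii) If $\theta=2$, then $\rho=1-1/k$ and, with $0^0=1$,*

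$$\rho_r=1-\frac1k-\frac1k\sum_{i=1}^{k-1}\Big(1+\cos\frac{\pi i}{k}\Big)\cos^r\frac{\pi i}{k}.$$

### 4.1. Expected Sales in Balanced Systems

The next lemma is the comparison of [5] and [2, Proposition 2]. We include its short proof.

**Lemma 3.** *Let $X_j\in[-1,a]$ be independent with mean zero and $\mathbb E[X_j^+]\le\gamma_j\le q$. Let $X_j^*=B_j\xi_j$, where $B_j$ is Bernoulli with mean $\gamma_j/q$ and all the $B_j,\xi_j$ are independent. Then $\mathbb E[f(\mathbf X)]\le\mathbb E[f(\mathbf X^*)]$ for every continuous convex $f$ on $[-1,a]^m$.*

*Proof.* By independence we may replace one coordinate at a time, so let $m=1$. Bounding $f$ by its chords over $[-1,0]$ and $[0,a]$ gives

$$\mathbb E[f(X_1)]\le f(0)+\mathbb E[X_1^+]\Big(\frac{f(a)-f(0)}a+f(-1)-f(0)\Big).$$

The bracket is nonnegative by convexity. Replacing $\mathbb E[X_1^+]$ by $\gamma_1$ turns the right side into $\mathbb E[f(X_1^*)]$. □

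**Theorem 1.** *Let $\theta>1$ and $2\le k\le m$. Let the demands be independent, with $D_j\in[0,\theta]$, $\mathbb E[D_j]=1$ and $\mathbb E[(D_j-1)^+]\le\gamma_j\le(\theta-1)/\theta$. Put $N_j=\sum_{i\ne j}B_i$, where the $B_i$ are independent Bernoulli variables with means $\theta\gamma_i/(\theta-1)$. Then*

$$\mathbb E[S(\mathbf D,\mathscr C_k)]\ge\sum_{j=1}^m\big(1-\gamma_j+\gamma_j\,\mathbb E[\rho_{N_j}]\big).$$

*For every choice of the parameters, equality holds for $D_j=1+B_j\xi_j$.*

*Proof.* By Lemmas 1 and 3, the expected sales are at least $m-\mathbb E[L_b(\mathbf X^*)]$, with equality for the stated demands. Apply Proposition 1 to $\mathbf X^*$. Zero coordinates do not move the reflected walk. So, given $N_j=r$, the variable $w_j$ has the law of $W_r$ with steps $\xi$, and it is independent of $X_j^*$. By (3),

$$\mathbb E[(X_j^*-w_j)^+\mid N_j=r]=(\gamma_j/q)\,q\,(1-\rho_r).$$

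Average over $N_j$ and sum over $j$. □

For $k=2$ and $\theta\ge2$ we have $\rho_0=0$ and $\rho_r=1/\theta$ for $r\ge1$, so equal $\gamma_j$ give (1). For $\theta=2$, $\gamma_j=\gamma$ and arbitrary $k$, Proposition 3(iii) gives the tight bound

$$\frac{\mathbb E[S(\mathbf D,\mathscr C_k)]}{m}\ge1-\frac\gamma k-\frac\gamma k\sum_{i=1}^{k-1}\Big(1+\cos\frac{\pi i}k\Big)\Big(1-2\gamma+2\gamma\cos\frac{\pi i}k\Big)^{m-1}.$$

### 4.2. The Effectiveness Ratio in Finite Systems

Theorem 1 does not give $R(\mathscr C_k)\ge\rho$ at finite $m$, because passing to $\mathbf X^*$ also lowers the sales of full flexibility. The function we need to bound is $L_b-\rho s^+$, which in general is not convex. We will construct a convex function that lies above it and still has a small enough expectation at $\mathbf X^*$.

Let $\Delta(\mathbf x)$ be the maximum of $-x(I)$ over all arcs $I$, including the empty arc and the whole cycle. Define

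$$g(\mathbf x)=\min\{\rho\,s(\mathbf x)^+,\ (b-\Delta(\mathbf x))^+\}.$$

Like $L_b$, the function $g$ is unchanged when zero coordinates are deleted. In the next two lemmas, $b$ is any positive real.

**Lemma 4.** *There is a convex function $\psi$ on $\mathbb R^m$ with $L_b-\rho s^+\le\psi\le L_b-g$.*

*Proof.* Let $L'(\mathbf x)=\max_{A\ne\mathbb Z_m}\{x(A)-b\,c(A)\}$, so that $L'\ge0$ and $L_b=\max\{s,L'\}$. Take

$$\psi=\max\{(1-\rho)s,\ L'\}.$$

This function is convex. Considering $s\ge0$ and $s<0$ separately gives $L_b-\rho s^+\le\psi\le L_b$.

It remains to treat the case $g>0$, where $s>0$ and $\Delta<b$. If $A$ is nonempty and proper, its complement consists of $c(A)\ge1$ arcs, so

$$x(A)-b\,c(A)\le s-c(A)(b-\Delta)\le s-g.$$

The empty set contributes $0\le(1-\rho)s\le s-g$. Hence $\psi\le s-g\le L_b-g$. □

By (4), a finite cycle loses at least as much per product as the limiting system. The next lemma shows that $g$ pays for this excess at every cycle length.

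**Lemma 5.** *Suppose $a\le1$. For every $r\ge1$ and $\boldsymbol\xi=(\xi_1,\dots,\xi_r)$,*

$$\mathbb E[L_b(\boldsymbol\xi)-g(\boldsymbol\xi)]\le rq(1-\rho).$$

*Proof.* By (4), the claim is equivalent to

$$rq\,\mathbb P[T\ge r,\,H\le b]\le\mathbb E[g(\boldsymbol\xi)].\tag{5}$$

In Lemma 2 with $X=\xi$ we have $V\le a$ and $U\le1$, so $a\le(2b+\theta)\,q(1-\rho)$. Thus, for any $a>0$,

$$1-\rho\ge\frac{\theta}{2b+\theta}.\tag{6}$$

Here $\theta\ge2a$, so (6) implies $\rho(a+b)\le b$. For $r=1$ it follows that $\mathbb E[g(\xi)]=p\min\{\rho a,b\}=q\rho$, which proves (5). From now on let $r\ge2$.

*Step 1: conditioning on the past.* Let $h(y)=\mathbb P[H\le b\mid Y_0=y]$. This function is nonincreasing and has average $\rho$ over $(0,a)$, so $h(y)\le\rho$ for $y\ge a$. Let

$$G=\{Y_0,\dots,Y_{r-2}\in(0,b],\ Y_{r-1}>0\}.$$

This event contains $\{T\ge r,H\le b\}$. Condition on $Y_0,\dots,Y_{r-2}\in(0,b]$ with $Y_{r-2}=y$. If $y>1$, the events $G$ and $\{T\ge r,H\le b\}$ have conditional probabilities $1$ and $h(y)\le\rho$. If $y\le1$, they have conditional probabilities $p$ and $p\,h(y+a)\le p\rho$. Therefore

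$$\mathbb P[T\ge r,\,H\le b]\le\rho\,\mathbb P[G].\tag{7}$$

*Step 2: summing over cyclic shifts.* Extend $\boldsymbol\xi$ to a sequence on $\mathbb Z$ of period $r$, and define $P_0=0$ and $P_i-P_{i-1}=\xi_i$. Let $Q_i$ be the set of real $t$ such that

$$P_i<t<\min\{P_{i+1},\dots,P_{i+r}\}\quad\text{and}\quad\max\{P_{i+1},\dots,P_{i+r-1}\}\le t+b.$$

Write $s=s(\boldsymbol\xi)$ and $\Delta=\Delta(\boldsymbol\xi)$. Since $Q_{i+r}=Q_i+s$, any $r$ consecutive intervals $Q_i$ have the same total length, which we call $M$.

The interval $Q_0$ is empty unless $\xi_1=a$. In that case, the substitution $Y_i=P_{i+1}-t$ for $t\in(0,a)$ turns its defining conditions into $G$. Its expected length is thus $pa\,\mathbb P[G]$. By cyclic symmetry, $\mathbb E[M]=rq\,\mathbb P[G]$. In view of (7), it suffices to prove that $\rho M\le g(\boldsymbol\xi)$ for every realization.

*Step 3: bounding $M$.* If $s\le0$, every $Q_i$ is empty, so let $s>0$. For $t\in Q_i$, periodicity gives $P_j>t$ for all $j>i$. Hence $i$ is the last index with $P_i<t$, and the $Q_i$ are pairwise disjoint. The translates of $Q_1\cup\dots\cup Q_r$ by multiples of $s$ are then disjoint, so $M\le s$.

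Suppose that some $\xi_i$ equals $-1$. Then $\Delta>0$, and there are $u<v$ with $P_u-P_v=\Delta$. Let $u-r+1\le i\le u$ and $t\in Q_i$. Since $v>i$, we have $t<P_v<P_u$, which rules out $i=u$. So $i+1\le u\le i+r-1$, which gives $t\ge P_u-b$. These $r$ disjoint intervals therefore lie in $[P_u-b,P_v)$, and $M\le(b-\Delta)^+$.

Suppose instead that every $\xi_i$ equals $a$, so that $\Delta=0$. For $-r+1\le i\le0$, every $t\in Q_i$ satisfies $P_0-b\le t<P_1$. Hence $\rho M\le\rho(a+b)\le b$.

In both cases $\rho M\le\min\{\rho s,(b-\Delta)^+\}=g(\boldsymbol\xi)$. □

**Theorem 2.** *Let $\theta>1$ and $2\le k\le m$. For all independent demands $D_j\in[0,\theta]$ with mean one,*

$$\mathbb E[S(\mathbf D,\mathscr C_k)]\ge(1-\rho)\,\mathbb E[S(\mathbf D,\mathscr D)]+\rho\,\mathbb E[S(\mathbf D,\mathscr F)],\qquad\rho=\rho(\theta,k).$$

*In particular, $R(\mathscr C_k)\ge\rho(\theta,k)$. No larger constant is valid for all $m$, even for i.i.d. demand.*

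*Proof.* We show that, for all real $a,b>0$ and independent mean-zero $X_j\in[-1,a]$,

$$\mathbb E[L_b(\mathbf X)]\le(1-\rho)\sum_j\mathbb E[X_j^+]+\rho\,\mathbb E[s(\mathbf X)^+].\tag{8}$$

By Lemma 1, this gives the stated inequality.

First let $a\le1$. Form $\mathbf X^*$ with $\gamma_j=\mathbb E[X_j^+]$, and let $N=\sum_jB_j$. Given the $B_j$, the $N$ nonzero coordinates of $\mathbf X^*$ are i.i.d. copies of $\xi$. Lemmas 3, 4 and 5 yield

$$\begin{aligned}
\mathbb E[L_b(\mathbf X)-\rho s(\mathbf X)^+]&\le\mathbb E[\psi(\mathbf X)]\le\mathbb E[\psi(\mathbf X^*)]\le\mathbb E[L_b(\mathbf X^*)-g(\mathbf X^*)]\\
&\le q(1-\rho)\,\mathbb E[N]=(1-\rho)\sum_j\gamma_j.
\end{aligned}$$

Now let $a>1$, and replace $(\mathbf X,a,b)$ by $(-\mathbf X/a,\,1/a,\,b/a)$. Taking complements in the definition of $L_b$ shows that

$$L_{b/a}(-\mathbf x/a)=\big(L_b(\mathbf x)-s(\mathbf x)\big)/a.$$

As the means are zero, the replacement divides every expectation in (8) by $a$. It also sends $\xi$ to the two-point variable with parameter $1/a$. It therefore preserves $\rho$, since by (4)

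$$1-\rho=\lim_{r\to\infty}\frac{\mathbb E[L_b(\xi_1,\dots,\xi_r)]}{r\,\mathbb E[\xi^+]}.$$

So (8) follows from the first case.

Finally, for $D_j=1+\xi_j$, (4) gives $R(\mathscr C_k)=\rho_{m-1}/\mathbb P[T<m]$, which tends to $\rho$ as $m\to\infty$. □

For example, if no demand exceeds twice its mean, the $k$-chain secures at least $1-1/k$ of the benefit of full flexibility at every size. For the long chain, the sharp constant is $1/\theta$ when $\theta\ge2$, equals $5/9$ at $\theta=3/2$, and tends to $1-1/e$ as $\theta\downarrow1$. The condition $\theta\ge2$ used in the proof of [2, Corollary 1] therefore cannot be dropped from that corollary.

### 4.3. Identically Distributed Demands

With i.i.d. demand, the comparison between finite and infinite systems holds for each distribution separately, and no upper bound on demand is needed. We combine it with the following estimate, proved in the appendix.

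**Proposition 4.** *Let $\kappa=4(\sqrt2-1)\approx1.657$. If $X$ has mean zero and variance $\sigma^2\in(0,\infty)$, then $\ell\le\sigma^2/(2b+\kappa\sigma)$.*

**Theorem 3.** *Let the demands be i.i.d., nonnegative and nonconstant, with mean one, and let $2\le k\le m$. Both $R(\mathscr C_k)$ and $\mathbb E[S(\mathbf D,\mathscr C_k)]/\mathbb E[S(\mathbf D,\mathscr F)]$ are at least their limits as $m\to\infty$ with $k$ fixed. If the variance $\sigma^2$ is finite, then*

$$\frac{\mathbb E[S(\mathbf D,\mathscr C_k)]}{\mathbb E[S(\mathbf D,\mathscr F)]}\ge1-\frac{\sigma^2}{2(k-1)+\kappa\sigma}.\tag{9}$$

*Proof.* Use the excursion with $X\overset d=D_1-1$. Lowering any of $Y_0,X_1,X_2,\dots$ cannot increase $T$ or $H$. So, for $r\ge m$, the events $\{T<m\}$ and $\{T\le r,H\le b\}$ are decreasing in finitely many independent real variables. The Harris inequality [13, 14] states that two such events are nonnegatively correlated. Letting $r\to\infty$ gives

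$$\mathbb P[T<m,\,H\le b]\ge\mathbb P[T<m]\,\mathbb P[H\le b].$$

By (4), $R(\mathscr C_k)=\mathbb P[H\le b\mid T<m]$. This is at least $\mathbb P[H\le b]$, which is its limit. Also $\gamma=\mathbb E[(1-D_1)^+]\le1$, so

$$1-\frac{\mathbb E[S(\mathbf D,\mathscr C_k)]}{\mathbb E[S(\mathbf D,\mathscr F)]}=\frac{\gamma\,\mathbb P[T<m,\,H>b]}{1-\gamma+\gamma\,\mathbb P[T<m]}\le\frac{\ell\,\mathbb P[T<m]}{1-\gamma+\gamma\,\mathbb P[T<m]}\le\ell.$$

The left side tends to $\ell$, and Proposition 4 gives (9). □

Table 1 evaluates (9) on the five examples of [2]. The other columns are the values reported there, all for $m\to\infty$. As in [2], the small normal tails outside $[0,2]$ are ignored. Bound (9) exceeds the reported Wang–Zhang value in four cases and matches it to the displayed precision in the fifth. It also applies at every finite size.

| Demand | Bound of [2] | Wang–Zhang [6] | Bound (9) | Actual limit |
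|---|---|---|---|---|
| Uniform $[0,2]$ | 87.5% | 86.8% | 88.7% | 89.6% |
| Uniform $\{0,1,2\}$ | 83.3% | 77.7% | 80.1% | 83.3% |
| Normal, $\sigma=0.1$ | 98.0% | 99.5% | 99.5% | 99.6% |
| Normal, $\sigma=0.2$ | 96.0% | 98.1% | 98.3% | 98.4% |
| Normal, $\sigma=0.3$ | 94.0% | 95.9% | 96.4% | 96.7% |

Table 1: Expected sales of the long chain relative to full flexibility

We do not claim that $\kappa$ is optimal, but it cannot be replaced by $1.77$: for $k=2$ and demand in $\{0,3\}$, we have $\sigma^2=2$ and $\ell=4/9$. Proposition 4 with $X=\xi$, together with (6), also locates the constant of Theorem 2 for all $\theta$ and $k$:

$$\frac{\theta}{2(k-1)+\theta}\le1-\rho(\theta,k)\le\frac{\theta}{2(k-1)+\kappa\sqrt{\theta-1}}.$$

### 4.4. Unbalanced Systems with Unequal Means and Capacities

We now adopt the unbalanced model of [2]. The $m$ products have means $\mu_j>0$ and are partitioned into $n\ge2$ nonempty families $F_1,\dots,F_n$. Plant $i$ has capacity $\sum_{j\in F_i}\mu_j$. Each family has a designated *lead* product of largest mean $\nu_i$, and $\nu_1\le\dots\le\nu_n$. In the chain $\mathscr C$, plant $i$ makes the products in $F_i$ and the lead product of $F_{i+1}$, with indices taken modulo $n$.

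Let $m(t)=|\{j:\mu_j>t\}|$, and let $\mu_{(1)}\ge\dots\ge\mu_{(m)}$ be the ordered means. For $0<\gamma\le q$, put $\beta_r=1-\gamma+\gamma\,\mathbb E[\rho_N]$, where $k=2$ and $N$ is binomial with parameters $r-1$ and $\gamma/q$.

**Theorem 4.** *Let $\theta>1$. Let the demands be independent, with $D_j\in[0,\theta\mu_j]$, $\mathbb E[D_j]=\mu_j$ and $\mathbb E[(D_j-\mu_j)^+]\le\gamma\mu_j$. Then*

$$\mathbb E[S(\mathbf D,\mathscr C)]\ge\int_0^{\nu_1}m(t)\beta_{m(t)}\,dt+\int_{\nu_1}^{\nu_n}\sum_{r=1}^{m(t)}\beta_r\,dt\ge\sum_{r=1}^m\beta_r\,\mu_{(r)}.\tag{10}$$

*If $\theta\ge2$, it follows that*

$$\mathbb E[S(\mathbf D,\mathscr C)]\ge\Big(1-\gamma+\frac\gamma\theta\Big)\sum_j\mu_j-\frac{\theta-1}{\theta^2}\,\mu_{(1)}.$$

The proof is in the appendix. For $\theta=2$ we have $\beta_1=1-\gamma$ and $\beta_r\ge1-\gamma+\gamma^2$ for $r\ge2$. The first bound in (10) is therefore at least

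$$(1-\gamma+\gamma^2)\sum_j\mu_j-\gamma^2(\nu_n-\nu_1),$$

which is the bound of [2, Theorem 2]. It is strictly larger when $m\ge3$ and $\gamma<1/2$. By Theorem 1 it is tight when $m=n$ and the means are equal. We do not claim tightness otherwise.

## Appendix A. Additional Proofs

*Proof of Proposition 3.* Recall that $Y_0$ is uniform on $(0,a)$ and that $q=ap$.

(i) From $(0,1]$, a downward step ends the excursion. The event $\{T=i+1,H\le1\}$ thus consists of $i$ upward steps followed by a downward step, with $Y_0+ia\le1$. Its probability is $p^iq\min\{1,(1/a-i)^+\}$. Since $J=\lfloor1/a\rfloor+1$, the minimum is $1$ for $i\le J-2$ and $0$ for $i\ge J$. Summing over $i<r$ gives $1-p^r$ for $r<J$. For $r\ge J$ it gives

$$1-p^{J-1}+p^{J-1}q\,(1/a-J+1)=1-Jap^J.$$

(ii) Here $a\ge b$, so an upward step from $(0,b]$ goes above $b$. The event $\{T=i,H\le b\}$ thus consists of $i$ downward steps from $Y_0\in(i-1,i]$, with $i\le b$. Its probability is $q^i/a=pq^{i-1}$. Sum over $1\le i\le\min\{r,b\}$.

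(iii) Now $\lceil Y_i\rceil$ is a simple symmetric walk started at $1$, and $H\le b$ means that it reaches $0$ before $k$. This has probability $1-1/k$. By the ruin formula [15, Section XIV.5], the probability that it does so exactly at step $t\ge1$ is

$$\frac1k\sum_{i=1}^{k-1}\cos^{t-1}\frac{\pi i}k\,\sin^2\frac{\pi i}k.$$

Sum over $t>r$ and subtract the result from $1-1/k$. □

*Proof of Proposition 4.* We may assume $\ell>0$. Let $\sigma_+^2=\mathbb E[(X^+)^2]$ and $\sigma_-^2=\mathbb E[((-X)^+)^2]$. The Cauchy–Schwarz inequality gives

$$\gamma^2\le\sigma_+^2\,\mathbb P[X>0],\qquad\gamma^2\le\sigma_-^2\,\mathbb P[X<0].\tag{A.1}$$

In particular, $\gamma<\sigma_\pm$. Put $\alpha=\mathbb P[W=0]$. By stationarity, $\alpha=\mathbb P[X\ge W]\ge\mathbb P[V>0]>0$, and

$$\alpha\ge\alpha\,\mathbb P[X\ge0]+\mathbb P[W>0,\,V>0].$$

Hence $\mathbb P[W>0,V>0]\le\alpha\,\mathbb P[X<0]\le\alpha(1-\gamma^2/\sigma_+^2)$.

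On $\{W=0\}$ we have $V=X^+$. So $\eta:=\mathbb E[V\mathbf 1_{\{W>0\}}]=\ell-\alpha\gamma$, and Cauchy–Schwarz on $\{W>0,V>0\}$ gives

$$\mathbb E[V^2]\ge\sigma_+^2\Big(\alpha+\frac{\eta^2}{\alpha(\sigma_+^2-\gamma^2)}\Big)=\frac{\sigma_+^2}{\sigma_++\gamma}\Big(2\alpha\gamma+\alpha(\sigma_+-\gamma)+\frac{\eta^2}{\alpha(\sigma_+-\gamma)}\Big)\ge\frac{2\ell\,\sigma_+^2}{\sigma_++\gamma}.$$

The last step is the inequality of arithmetic and geometric means. The variable $b-W$ is stationary for the steps $-X$, so the same argument gives $\mathbb E[U^2]\ge2\ell\sigma_-^2/(\sigma_-+\gamma)$.

Let $z=(\sigma_++\sigma_-)/\sigma\in(1,\sqrt2]$. By (A.1), $\gamma^2/\sigma_+^2+\gamma^2/\sigma_-^2\le1$, so $2\gamma\le2\sigma_+\sigma_-/\sigma=\sigma(z^2-1)$. One more application of Cauchy–Schwarz gives

$$\frac{\sigma_+^2}{\sigma_++\gamma}+\frac{\sigma_-^2}{\sigma_-+\gamma}\ge\frac{(\sigma_++\sigma_-)^2}{\sigma_++\sigma_-+2\gamma}\ge\frac{\sigma z^2}{z^2+z-1}\ge2(\sqrt2-1)\,\sigma,$$

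because $z^2/(z^2+z-1)$ decreases on $[1,2]$. Lemma 2 now yields $\sigma^2\ge(2b+\kappa\sigma)\ell$. □

*Proof of Theorem 4.* Apply Lemma 3 to the variables $D_j/\mu_j-1$, using the concavity of sales. We may then assume that $D_j=\mu_jZ_j$, where the $Z_j=1+B_j\xi_j$ are i.i.d. and $\mathbb E[B_j]=\gamma/q$.

For $t\in(0,\nu_n)$, define layer $t$ as follows. It contains the products with $\mu_j>t$, product $j$ has demand $Z_j$, and plant $i$ has capacity $|\{j\in F_i:\mu_j>t\}|$. There are finitely many distinct layers, and integrating feasible flows over $t$ gives a feasible flow for the original system. It therefore suffices to bound the expected sales of each layer.

The families present in a layer form a final segment of $F_1,\dots,F_n$, and each of them retains its lead product. List the products of the layer family by family, with each lead product first in its family. Split each plant into unit plants, one for each listed product of its family. Every unit plant can then make its own product and the next product on the list, if there is one.

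If $t<\nu_1$, all families are present, so the last unit plant can also make the first product. The layer contains a long chain of size $m(t)\ge2$, whose expected sales are $m(t)\beta_{m(t)}$ by Theorem 1.

If $t\ge\nu_1$, serve the products in the listed order. Use the capacity left at the preceding unit plant first, and then the product's own unit plant. The leftover capacity $w$ starts at zero and evolves by $w\mapsto\varphi_{Z_j-1}(w)$ with $b=1$, and product $j$ loses $(Z_j-1-w)^+$. As in the proof of Theorem 1, the $r$-th product on the list has expected sales $\beta_r$. This proves the first inequality in (10).

The second inequality follows because $\beta_r$ is nondecreasing in $r$, and $m(t)\ge r$ exactly when $t<\mu_{(r)}$.

Finally, for $\theta\ge2$,

$$\beta_r=1-\gamma+\frac\gamma\theta-\frac\gamma\theta\Big(1-\frac\gamma q\Big)^{r-1}.$$

The subtracted terms sum over $r\ge1$ to $q/\theta=(\theta-1)/\theta^2$. Since $\mu_{(r)}\le\mu_{(1)}$, the last assertion follows. □
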